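# Which Mobility Measures Decompose by Group? A Characterization and Sharp Rates for Conditional Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional rank-rank regression measures persistence within groups, and its gap from the rank-rank slope is read as persistence between groups. We ask which mobility indices admit such a decomposition. We call an index decomposable if its pooled value is determined by the group shares, the groups' marginal distributions, and finitely many continuous statistics computed from each group's own data. Among continuous indices on compactly supported distributions with continuous margins, the decomposable ones are exactly the functions of the margins and finitely many fixed moments. If such an index is unit-free and one statistic per group suffices, that statistic can be taken to be a Box–Cox covariance. No nonconstant continuous rank-based index is decomposable. For orderings defined on finite populations of all sizes, with no continuity assumption, the only subgroup-consistent rank orderings are total indifference and eight lexicographic rules. We then determine how well conditional ranks can do approximately. For every continuous index that is Lipschitz in the joint distribution function and is not a function of the margins alone, including Spearman's and Kendall's, the smallest worst-case error attainable with $k$ conditional-rank moments per group has exact order $k^{-3/4}$. An explicit construction attains this order, whereas square transition matrices with $k$ cells attain only $k^{-1/2}$.

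## 1 Introduction

Studies of intergenerational mobility ask how closely a child's economic position follows that of the parent. The standard summary is the slope $\rho$ of the rank-rank regression, which for continuous outcomes is Spearman's correlation (Chetty et al., 2014; Chetverikov and Wilhelm, 2023). A recurring question is how much of this persistence arises within groups, such as regions or castes, and how much reflects differences between them.

Conditional rank-rank regression (CRRR), introduced by Chernozhukov et al. (2024), addresses this question by ranking parents and children within their own group. Its slope $\rho_C$ is the average within-group Spearman correlation. Wang et al. (2026) estimate the conditional ranks by deep transformation models and extend the method to ordinal outcomes. Escanciano and Gazzei (2026) develop debiased inference. The first two papers interpret $\rho-\rho_C$ as between-group persistence. This presumes that overall persistence can be rebuilt from within-group persistence and a description of how the groups' outcome distributions differ.

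For inequality, the corresponding question has a classical answer: decomposability and scale invariance single out the generalized entropy family (Bourguignon, 1979; Shorrocks, 1980, 1984). Less is known for mobility. Cowell and Flachaire (2025) check standard indices one at a time and note that the correlation-type indices are not decomposable in their sense. Hertz (2008) decomposes the regression slope by group. D'Agostino and Dardanoni (2009) obtain Spearman's index from a subgroup axiom in which groups retain their population ranks. We are not aware of a characterization of the indices that can be assembled from the groups' own data, or of bounds on the unavoidable error for those that cannot.

This paper supplies both. Our requirement is deliberately weak. The aggregation formula may be arbitrary, it may use every group's marginal distributions, and each group may report any finite number of continuous statistics. Our contributions are as follows; the first and third concern compactly supported distributions with continuous margins.

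1. **Characterization.** A continuous index is decomposable exactly when it is a function of the margins and finitely many fixed moments (Theorem 1). For unit-free indices with one statistic per group, the moment is a Box–Cox covariance. Invariance to increasing transformations in even one generation leaves only functions of the margins (Theorem 2).
2. **Finite populations.** Dropping continuity does not rescue ranks. For complete orderings defined at every population size, subgroup consistency forces total indifference or a lexicographic rule (Theorem 3).
3. **Sharp approximation rate.** For every continuous Lipschitz index that is not a function of the margins, the best worst-case error with $k$ conditional-rank moments per group has order $k^{-3/4}$ (Theorems 4 and 5). For $\rho$, an additive within–between formula attains this order.
4. **Consequences for CRRR.** The gap $\rho-\rho_C$ is determined by the shares and group margins only when all groups have the same margins. With ordinal outcomes, a continuous summary must be as large as the group's whole table, under every tie-handling parameter (Propositions 1 and 2).

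Several ideas come from elsewhere. Theorem 1 is related to exact aggregation in demand theory (Lau, 1982), although it needs no differentiability. Theorem 3 parallels the leximin characterization of d'Aspremont and Gevers (1977). We use the Borsuk–Ulam theorem as in DeVore et al. (1989). The projection argument and the use of incoherent matrices in Theorem 5 are standard in the theory of widths and sketching (Foucart and Rauhut, 2013; Nelson et al., 2014). The exponent $3/4$ arises from combining these tools with the uniform margins of a copula.

Section 2 gives the definitions, and Section 3 constructs the conditional-rank moments. Section 4 states the theorems, Section 5 works out an example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Basic Concepts

We use the following notation.

- $Y$ and $W$ are the log outcomes of the child and the parent. The group is $X\in\{1,\dots,G\}$, with shares $p_g>0$.
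- $H$ denotes both the law and the distribution function of $(Y,W)$. Its margins are $F_Y$ and $F_W$.
- Group $g$ has law $H_g$ and margins $F_{Y|g}$ and $F_{W|g}$, so that $H=\sum_gp_gH_g$.
- The conditional ranks are $U=F_{Y|X}(Y)$ and $V=F_{W|X}(W)$. Their law in group $g$ is the copula $C_g$. We write $\Pi(u,v)=uv$.
- $\mathcal H$ is the set of compactly supported laws on $\mathbb R^2$ with continuous margins. It contains the copulas. We write $H_n\to H$ for weak convergence with all supports in one compact set, and continuity on $\mathcal H$ refers to this convergence.

Except for ordinal outcomes and finite populations, all laws belong to $\mathcal H$.

### 2.1 Rank-Rank and Conditional Rank-Rank Regression

The two slopes are (Nelsen, 2006, Chapter 5)
$$
\rho(H)=12\iint H(y,w)\,dF_Y(y)\,dF_W(w)-3,\qquad \rho_C=\sum_gp_g\,\rho(C_g). \tag{1}
$$
Let $\rho_B$ be the slope that would result if $Y$ and $W$ were independent within every group. It depends only on the shares and the group margins. Substituting $H_g=C_g(F_{Y|g},F_{W|g})$ into (1) gives
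$$
\rho=\rho_B+12\sum_gp_g\iint (C_g-\Pi)\big(F_{Y|g}(y),F_{W|g}(w)\big)\,dF_Y(y)\,dF_W(w). \tag{2}
$$
Each group's copula is thus weighted by the pooled margins, whereas $\rho_C$ weights it by the group's own margins.

**Proposition 1.** *Fix the shares and the group margins. The gap $\rho-\rho_C$ takes the same value for all choices of the group copulas if and only if all groups have the same margins. In that case the gap is zero.*

### 2.2 Decomposable Indices

An *index* is a map $M:\mathcal H\to\mathbb R$. A *summary* is a map $S:\mathcal H\to\mathbb R^k$. Either is *rank-based* if it depends only on the copula.

An index is *marginal* if it depends only on $(F_Y,F_W)$, in which case it says nothing about the association between generations. It is *unit-free* if it is unchanged when arbitrary constants are added to $Y$ and to $W$.

Two grouped populations are *$S$-matched* if they have the same shares and, group by group, the same margins and the same value of $S$.

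**Definition 1.** An index $M$ *decomposes through* $S$ if it takes the same value on any two $S$-matched populations. It is *$k$-decomposable* if it decomposes through some continuous summary with $k$ components.

This covers every formula of the type "weighted within-group terms plus a between-group term", provided that the weights and the between-group term depend only on shares and margins. The substantive restriction is that a group's summary is computed from that group alone. The covariance of *population* ranks within a group does not qualify, since it changes when other groups become richer.

### 2.3 Subgroup Consistency in Finite Populations

A population of $n$ families without ties is described by a permutation $\pi$, where $\pi(i)$ is the rank of the child of the $i$th poorest parent. For a set $A$ of families, let $\pi|_A$ be the permutation obtained by re-ranking both generations within $A$. It records the conditional ranks in $A$.

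**Definition 2.** A *rank ordering* is a complete and transitive relation $\succeq$ on the permutations of size $n$, for each $n$. It is *subgroup consistent* if, whenever $\pi$ and $\sigma$ agree outside $A$,
$$
\pi\succeq\sigma\iff\pi|_A\succeq\sigma|_A .
$$

A *lexicographic rule* scans one generation, either from the bottom or from the top. It stops at the first person whose parent or child has different ranks in the two populations, and it favors the lower or the higher of these ranks. The three binary choices give eight rules.

## 3 Methodology and Construction

### 3.1 Decomposition Error

When an exact decomposition fails, we measure the failure by
$$
e_M(S)=\tfrac12\sup|M(H)-M(H')| .
$$
The supremum is over $S$-matched populations with any finite number of groups. This is the smallest worst-case error of any formula that computes $M$ from shares, group margins and summaries. We also define
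$$
\Delta(S)=\sup\{\|C-C'\|_\infty:\ C,C'\text{ copulas},\ S(C)=S(C')\}.
$$

A *moment summary* consists of $k$ expectations $\mathbb E[\varphi_j(U,V)\mid X=g]$, with bounded measurable $\varphi_j$. Within-group slopes, binned rank-rank curves and transition matrices are all of this form.

### 3.2 Multiscale Conditional-Rank Moments

For a dyadic interval $I\subset[0,1]$, let $h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Let $\Lambda_I$ be the tent function of height one on $I$. The Faber–Schauder expansion of a copula is
$$
C(u,v)=uv+\sum_{i,j\ge0}\ \sum_{|I|=2^{-i},\,|J|=2^{-j}}d_{IJ}\,\Lambda_I(u)\Lambda_J(v),\qquad d_{IJ}=\tfrac14\mathbb E[h_I(U)h_J(V)]. \tag{3}
$$
The partial sum over $i,j<N$ is the bilinear interpolant of $C$ on the grid of width $2^{-N}$.

At level $(i,j)$, put $t=\max(i,j)$ and $n=2^{\min(i,j)}$. Fixing the shorter interval, or $I$ if $i=j$, divides the coefficients into $2^t$ *strips*, each a vector $x\in\mathbb R^n$. Because ranks are uniform, every strip satisfies
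$$
\|x\|_1\le 2^{-t}/4. \tag{4}
$$
A strip therefore has few large entries and can be compressed.

**Algorithm 1 (Compressed conditional-rank moments).** Fix an integer $N\ge0$. At level $(i,j)$, set $s=|i-N|+|j-N|$ and $b=2^{2N-t-s/4}$. Treat each strip $x$ as follows.

1. If $b\ge n$, report $x$ and set $\hat x=x$.
2. If $6\le b<n$, choose a prime $q\in(b/2,b]$ and put $r=\lceil\log n/\log q\rceil$. If $r<q$, choose $n$ distinct polynomials $P_1,\dots,P_n$ modulo $q$, of degree at most $r$ and with zero constant term. Form the matrix
$$A_{\tau l}=q^{-1/2}e^{2\pi\mathrm iP_l(\tau)/q},\qquad 0\le\tau<q,\quad 1\le l\le n .$$
Report the real and imaginary parts of $Ax$, and set $\hat x=\operatorname{Re}(A^*Ax)$.
3. In all other cases, report nothing and set $\hat x=0$.

Finally, define $\hat C$ by (3), with each strip $x$ replaced by $\hat x$.

The reported numbers form a moment summary $S$, and $\hat C-\Pi$ is linear in $S$. Replacing $C_g$ by $\hat C_g$ in (2) gives the additive formula
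$$
\hat\rho=\rho_B+\sum_gp_g\,a_g^\top S(H_g), \tag{5}
$$
where the weight vectors $a_g$ depend only on shares and margins.

### 3.3 Discrete Outcomes

Suppose that $Y$ and $W$ have $K_Y\ge2$ and $K_W\ge2$ ordered categories. Following Wang et al. (2026), define ranks by $\omega F+(1-\omega)F^-$, where $F^-$ is the left limit and $\omega\in[0,1]$. Definition 1 then applies to probability tables with positive entries.

**Proposition 2.** *For every $\omega\in[0,1]$, the pooled rank-rank slope is $k$-decomposable if and only if $k\ge(K_Y-1)(K_W-1)$.*

With seven education levels, as in the Indian application of Wang et al. (2026), each group must report 36 numbers in addition to its margins.

## 4 Main Theory

**Assumption 1.** The index $M$ is continuous on $\mathcal H$.

**Assumption 2.** There is $B_M<\infty$ such that $|M(H)-M(H')|\le B_M\|H-H'\|_\infty$ whenever $H$ and $H'$ have the same margins.

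Spearman's and Kendall's coefficients satisfy both assumptions, with $B_M=12$ and $B_M=8$. The intergenerational elasticity $\operatorname{Cov}(Y,W)/\operatorname{Var}(W)$ satisfies Assumption 1. Assumption 2 is needed only for upper bounds.

**Theorem 1 (Characterization).** *Under Assumption 1, $M$ is $k$-decomposable if and only if*
$$
M(H)=\Phi\big(F_Y,\ F_W,\ \mathbb E_H\,\phi(Y,W)\big) \tag{6}
$$
*for some function $\Phi$ and some locally bounded Borel map $\phi:\mathbb R^2\to\mathbb R^k$ that is continuous $H$-almost everywhere for every $H\in\mathcal H$.*

The map $\phi$ cannot depend on the margins. This is what separates (6) from (1).

For real $a$, let $\psi_a(y)=(e^{ay}-1)/a$, with $\psi_0(y)=y$. This is the Box–Cox transform of the outcome $e^y$.

**Theorem 2 (Invariant indices).** *Let Assumption 1 hold, and let $M$ be $k$-decomposable.*

*(i) If $M$ is unit-free, the components of $\phi$ can be taken to be exponential polynomials. If also $k=1$, there are real $a,b$ and a function $\Phi$ such that*
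$$
M(H)=\Phi\big(F_Y,\ F_W,\ \operatorname{Cov}(\psi_a(Y),\psi_b(W))\big).
$$

*(ii) If $M$ is unit-free, $k=1$, and $M$ is unchanged when $Y$ and $W$ are multiplied by a common positive constant, one can take $a=b=0$.*

*(iii) If $M$ is unchanged by every increasing diffeomorphism of one of the two outcomes, then $M$ is marginal. In particular, if $M$ is rank-based, it is constant.*

Every pair $(a,b)$ occurs, since the correlation of $\psi_a(Y)$ and $\psi_b(W)$ is unit-free and $1$-decomposable. These covariances play the role for mobility that the generalized entropy family plays for inequality. Part (ii) says that, given the margins, an index with the stated properties is a function of the intergenerational elasticity.

**Theorem 3 (Finite populations).** *A rank ordering is subgroup consistent if and only if it is total indifference or one of the eight lexicographic rules.*

A lexicographic rule lets a single family override all the others. Every other nontrivial rank ordering assesses some change inside a group differently from the same change seen in the whole population.

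We now turn to approximate decompositions. The first result shows that, for rank-based summaries, all nonmarginal indices satisfying the two assumptions are equally hard to decompose, up to constants.

**Theorem 4 (Error bounds).** *Let Assumption 1 hold, and suppose that $M$ is not marginal.*

*(i) There is $c_M>0$ such that $e_M(S)\ge c_M\Delta(S)$ for every rank-based summary $S$.*

*(ii) Under Assumption 2, $e_M(S)\le\frac12B_M\Delta(S)$ for every rank-based summary $S$.*

*(iii) For the rank-rank slope, $e_\rho(S)\ge\frac38\Delta(S)$ for every summary, rank-based or not. This bound needs only two groups.*

Part (i) imposes no regularity on $S$. Conditional ranks give an exact decomposition of a continuous nonmarginal index only if the summary determines the entire copula.

**Theorem 5 (Rates).** *There is an absolute constant $K$ such that the following hold for all $k,m\ge2$.*

*(i) Every moment summary with $k$ components has $\Delta(S)\ge\frac18k^{-3/4}$. Algorithm 1 gives one with at most $k$ components and $\Delta(S)\le Kk^{-3/4}$. For this summary, formula (5) satisfies $|\hat\rho-\rho|\le12Kk^{-3/4}$ in every population.*

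*(ii) An $m\times m$ transition matrix of conditional ranks, with any fixed cutpoints, has $\Delta(S)\ge1/(2m)$. With equal bins it has $\Delta(S)\le2/m$.*

*(iii) Every continuous summary with $k$ components has $\Delta(S)\ge1/(2k+2)$. Some continuous rank-based summary with $k$ components has $\Delta(S)\le K(\log k)^4/k$.*

*Consequently, for every nonmarginal index satisfying Assumptions 1 and 2, the infimum of $e_M(S)$ over moment summaries with $k$ components lies between two positive multiples of $k^{-3/4}$.*

Accuracy $\varepsilon$ therefore requires order $\varepsilon^{-4/3}$ moments per group, against $\varepsilon^{-2}$ cells of a transition matrix.

**Remark 1.** The lower bound in part (i) uses only that $S$ is affine on the set of copulas. By Theorem 4(iii), moments of outcome levels therefore do no better for $\rho$, even if the moment functions are adapted to the group's own margins.

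## 5 Numerical Illustration

The following example shows that the ambiguity left by within-group slopes can be large. Take $G$ groups of equal size. In group $g$, let both outcomes be uniform on
$$
\Big\{y:\ \tfrac{g-1}{2G}\le|y-\tfrac12|\le\tfrac g{2G}\Big\}.
$$
The pooled margins are uniform on $[0,1]$. Every group has mean rank $1/2$ in both generations, so $\rho_B=0$.

Put $u=U-\frac12$ and $v=V-\frac12$, and in every group let
$$
v=-u+\theta\operatorname{sgn}(u)\,\mathbb I\{|u|\le\theta\},\qquad\theta=12^{-1/3}.
$$
This is one of the extremal copulas in Nelsen (2006, Section 3.2). Direct integration gives
$$
\mathbb E[uv]=\theta^3-\tfrac1{12}=0,\qquad
\mathbb E[u\operatorname{sgn}v]=\mathbb E[v\operatorname{sgn}u]=2\theta^2-\tfrac14,\qquad
\mathbb E[\operatorname{sgn}u\operatorname{sgn}v]=4\theta-1 .
$$
Every within-group slope is therefore zero. Since $Y-\frac12=u/G+\frac{g-1}{2G}\operatorname{sgn}u$, and likewise for $W$,
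$$
\rho=\frac{6(G-1)}{G^2}\Big(2\theta^2-\frac14\Big)+\frac{(G-1)(2G-1)}{2G^2}(4\theta-1).
$$
Replacing $v$ by $-v$ preserves all group margins and all within-group slopes, but reverses the sign of $\rho$. Table 1 reports the values.

**Table 1.** Pooled slopes of two populations with identical shares, identical group margins, and zero slope in every group.

| Number of groups | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|
| First population | 0.478 | 0.664 | 0.710 | 0.747 |
| Second population | −0.478 | −0.664 | −0.710 | −0.747 |

The CRRR decomposition attributes all of this difference to between-group persistence, although the two populations differ only in how parents and children are paired within groups.

## 6 Conclusion

Among continuous nonmarginal indices, rank invariance and exact decomposability are incompatible. The decomposable indices are those built from fixed moments, and the optimal error of a decomposition by conditional-rank moments has order $k^{-3/4}$ for Lipschitz indices. These results leave intact the interpretation of $\rho_C$ as average within-group persistence, and they do not affect its estimation theory. They concern the gap $\rho-\rho_C$. Applications can report $\rho_B$ as the between-group term and treat $\rho-\rho_B-\rho_C$ as an interaction between group margins and within-group dependence.

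The analysis has several limitations. The bounds are worst-case over unrestricted copulas. If every group is known to have a Gaussian copula, for example, its slope determines that copula and exact aggregation is possible. The constants in Algorithm 1 are large, and we have ignored sampling error. Finally, for nonlinear continuous summaries we have determined the rate only up to a logarithmic factor.

## 7 Appendix

We use two classical results.

- **Borsuk–Ulam theorem.** A continuous map from the unit sphere of a $(k+1)$-dimensional normed space to $\mathbb R^k$ takes equal values at some pair of antipodal points.
- **Weil's bound (Weil, 1948).** If $q$ is prime and $P$ is a polynomial modulo $q$ of degree $d$, with $1\le d<q$, then $\big|\sum_{\tau=0}^{q-1}e^{2\pi\mathrm iP(\tau)/q}\big|\le(d-1)\sqrt q$.

**Proof of Proposition 1.** If all groups have the same margins, then $\rho_B=0$ and (2) reduces to $\rho=\rho_C$.

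Conversely, let $\alpha_g$ be the law of $F_{Y|g}(Y)$ when $Y\sim F_Y$, and define $\beta_g$ likewise for $W$. By (2),
$$
\rho-\rho_C=\rho_B+12\sum_gp_g\int(C_g-\Pi)\,d(\alpha_g\otimes\beta_g-\mathrm{Leb}).
$$
For smooth $\chi$ with compact support in $(0,1)^2$, the function $\Pi+\varepsilon\chi$ is a copula when $\varepsilon$ is small. If the gap is constant, it follows that $\alpha_g\otimes\beta_g$ is Lebesgue measure on the open square. Hence $\alpha_g$ and $\beta_g$ are uniform. Then
$$
F_{Y|g}(y)=\alpha_g\big([0,F_{Y|g}(y))\big)\le F_Y(y)\le\alpha_g\big([0,F_{Y|g}(y)]\big)=F_{Y|g}(y),
$$
and the same holds for $W$. ∎

**Proof of Proposition 2.** A table is determined by its margins and $(K_Y-1)(K_W-1)$ entries, which proves sufficiency.

Suppose that $k$ is smaller. By Borsuk–Ulam, there is a small nonzero matrix $D$ with zero row and column sums such that the uniform table plus $D$ and the uniform table minus $D$ have the same summary. Pool each of them, in equal shares, with a common second group. The two slopes differ by a positive multiple of $r_Y^\top Dr_W$, where $r_Y$ and $r_W$ are the vectors of pooled ranks.

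Here $r_Y=T\pi_Y$, where $\pi_Y$ is the pooled margin and $T$ is lower triangular, with $\omega$ on the diagonal and ones below it. As the second group varies, $\pi_Y$ and $\pi_W$ range independently over relatively open subsets of the simplices, and these subsets span $\mathbb R^{K_Y}$ and $\mathbb R^{K_W}$. For every $\omega$, the range of $T$ and the constant vectors together span the whole space. Since $D$ annihilates constants on both sides, decomposability would force $D=0$. ∎

### Invisible directions

Let $\mathcal M$ be the set of nonnegative multiples of laws in $\mathcal H$. Let $\mathcal V$ be the vector space of differences $\mu-\mu'$ of elements of $\mathcal M$ with the same margins.

We write $D_n\to D$ in $\mathcal V$ if $D_n=\mu_n-\mu_n'$ and $D=\mu-\mu'$, where $\mu_n\to\mu$ and $\mu_n'\to\mu'$ weakly in $\mathcal M$, with supports in one compact set. This convergence is preserved by sums and by multiplication with convergent scalars.

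Call $D\in\mathcal V$ *invisible* if $M(H+tD)=M(H)$ whenever $t\in\mathbb R$ and $H,H+tD\in\mathcal H$. Let $\mathcal N$ be the set of invisible directions. A pair $H,H'\in\mathcal H$ with the same margins is *interchangeable* if
$$
M(pH+(1-p)Q)=M(pH'+(1-p)Q)\quad\text{for all }p\in(0,1)\text{ and }Q\in\mathcal H .
$$
A *swap* is a measure $(\mu_1-\mu_2)\otimes(\nu_1-\nu_2)$, where $\mu_1,\mu_2$ are the uniform laws on two adjacent intervals, listed from left to right, and so are $\nu_1,\nu_2$.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) Every linear combination of differences of interchangeable pairs is invisible.*

*(b) $\mathcal N$ is a subspace of $\mathcal V$ and is closed under convergence.*

*(c) If every swap is invisible, then $M$ is marginal.*

*Proof.* (a) Let $D=\sum_{j=1}^rc_j(H_j'-H_j)$. By exchanging the members of a pair, we may assume that $c_j>0$. Multiples of $D$ have the same form, so it suffices to show that $M(H+D)=M(H)$ when both laws lie in $\mathcal H$. For $\eta\in(0,1)$ and $s\in[0,1]$, put
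$$
J_s=(1-\eta)(H+sD)+\frac\eta r\sum_jH_j .
$$
Choose $n$ so large that $p_j=(1-\eta)c_j/n\le\eta/r$ for all $j$. For $0\le i<n$, there is then $Q\in\mathcal H$ with
$$
J_{i/n}=\sum_jp_jH_j+\Big(1-\sum_jp_j\Big)Q,\qquad J_{(i+1)/n}=\sum_jp_jH_j'+\Big(1-\sum_jp_j\Big)Q .
$$
Replacing one $H_j$ at a time gives $M(J_{i/n})=M(J_{(i+1)/n})$. Hence $M(J_0)=M(J_1)$. Now let $\eta\to0$.

(b) If $\mu-\mu'$ is invisible and $\mu\ne0$, the normalized pair is interchangeable by definition. Part (a) therefore shows that $\mathcal N$ is a subspace.

For closedness, add a fixed law to all of $\mu_n,\mu_n',\mu,\mu'$, so that their masses are bounded away from zero, and normalize. Interchangeability passes to the limit by continuity, and (a) applies.

(c) Let $H$ and $H'$ have the same margins. Spread the mass of each square of a grid of width $1/n$ uniformly over that square, obtaining $H_n$ and $H_n'$. Their difference corresponds to a finite matrix with zero row and column sums, so it is a linear combination of swaps. Hence $M(H_n)=M(H_n')$. Let $n\to\infty$. ∎

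### Proofs of the theorems

**Proof of Theorem 1.** Suppose that (6) holds. The summary $S(H)=\mathbb E_H\phi$ is continuous by the portmanteau theorem. The pooled margins and the pooled value of $S$ are share-weighted averages of their group values, so $M$ decomposes through $S$.

Conversely, suppose that $M$ decomposes through a continuous $S$ with $k$ components. Then any two laws with the same margins and the same summary are interchangeable.

*Step 1: $\mathcal N$ has codimension at most $k$.* Take $E_1,\dots,E_{k+1}\in\mathcal V$. Choose $H\in\mathcal H$ and $\tau>0$ with $H\ge\tau\sum_j|E_j|$. For a unit vector $x\in\mathbb R^{k+1}$, the measure $H_x=H+\tau\sum_jx_jE_j$ lies in $\mathcal H$ and has the margins of $H$. By Borsuk–Ulam, $S(H_x)=S(H_{-x})$ for some $x$. Lemma 1(a) gives $\sum_jx_jE_j\in\mathcal N$.

Thus there is a linear surjection $\ell:\mathcal V\to\mathbb R^r$ with kernel $\mathcal N$ and $r\le k$. If $r=0$, then $M$ is marginal and we are done.

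*Step 2: $\ell$ is continuous.* Choose $E_1,\dots,E_r$ that $\ell$ maps to the standard basis. Suppose that $D_n\to0$ but $x_n=\ell(D_n)\not\to0$. Along a subsequence, $1/|x_n|$ has a finite limit and $x_n/|x_n|$ tends to a unit vector $x$. The measures
$$
\Big(\sum_jx_{n,j}E_j-D_n\Big)\Big/|x_n|
$$
are invisible and converge to $\sum_jx_jE_j$, which is not invisible. This contradicts Lemma 1(b).

Let $\nu$ be the uniform law on $[0,1]$, and put
$$
L(H)=\ell(H+\nu\otimes\nu-F_Y\otimes\nu-\nu\otimes F_W).
$$
This map is affine and continuous. If $H$ and $H'$ have the same margins, then $L(H)-L(H')=\ell(H-H')$. Hence $M(H)$ is a function of $F_Y$, $F_W$ and $L(H)$.

*Step 3: $L$ is an expectation.* We treat one component of $L$ at a time. It is bounded on the laws supported in any fixed compact set. Otherwise there would be such laws $H_n$ with $t_n=1/|L(H_n)|\to0$, and continuity would fail along $(1-t_n)H+t_nH_n\to H$.

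Define
$$
\phi^+(z)=\lim_{\delta\downarrow0}\ \sup\{L(H):\ \operatorname{supp}H\text{ lies in the open ball }B(z,\delta)\},
$$
and define $\phi^-$ with infima. These functions are locally bounded and satisfy $\phi^-\le\phi^+$. The function $\phi^+$ is upper semicontinuous, and $\phi^-$ is lower semicontinuous.

Fix $H$, and partition the plane into congruent squares $R$ of diameter less than $\delta$. The step function equal to $L(H(\cdot\mid R))$ on each square with $H(R)>0$ has $H$-integral $L(H)$. As $\delta\to0$, its upper limit is at most $\phi^+$ almost everywhere. Fatou's lemma gives $L(H)\le\int\phi^+dH$.

For the reverse inequality, choose laws $H_R$ supported within distance $\delta$ of $R$ such that $L(H_R)\ge\sup_R\phi^+-\delta$. Then $\sum_RH(R)H_R\to H$ as $\delta\to0$, so $L(H)\ge\int\phi^+dH$.

The same argument gives $L(H)=\int\phi^-dH$. Hence $\phi^+=\phi^-$ holds $H$-almost everywhere, and $\phi^+$ is continuous wherever equality holds. Taking $\phi=\phi^+$ in each component, and adding $k-r$ zero components, proves (6). ∎

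**Proof of Theorem 2.** We keep the notation of the last proof, so that $\ell(D)=\int\phi\,dD$ for $D\in\mathcal V$. We may assume that $r\ge1$.

(i) Let $\tau_z$ denote translation by $z\in\mathbb R^2$. It preserves $\mathcal N$, so $\ell(\tau_zD)=A(z)\ell(D)$ for an $r\times r$ matrix $A(z)$. The map $A$ is continuous, $A(0)$ is the identity, and $A(z+z')=A(z)A(z')$. Hence $A(y,w)=\exp(yA_1+wA_2)$ with commuting matrices $A_1$ and $A_2$.

The distribution function $\bar D$ of any $D\in\mathcal V$ has compact support. Fix a smooth, compactly supported probability density $\kappa$, so concentrated near zero that $B=\int\kappa(z)A(z)\,dz$ is invertible. Let $E\in\mathcal V$ have density $\partial_y\partial_w\kappa$. Integration by parts in the convolution $D*\kappa$ gives
$$
\int\kappa(z)\,\tau_zD\,dz=\int\bar D(z)\,\tau_zE\,dz .
$$
Integrating $\phi$ against both sides yields $B\ell(D)=\int\bar D(z)A(z)\,dz\,\ell(E)$. The matrix $B$ commutes with every $A(z)$. With $c=B^{-1}\ell(E)$, we obtain
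$$
\ell(D)=\int\bar D(z)A(z)c\,dz=\int\Theta\,dD,\qquad\Theta(y,w)=\int_0^y\!\!\int_0^wA(y',w')c\,dw'\,dy' . \tag{7}
$$
We may therefore replace $\phi$ by $\Theta$, whose components are exponential polynomials.

If $r=1$, then $A(y,w)=e^{ay+bw}$ with real $a,b$, and $\Theta=c\,\psi_a(y)\psi_b(w)$ with $c\ne0$. Given the margins, $\mathbb E\Theta$ and the covariance determine each other.

(ii) Dilation by two preserves $\mathcal N$. By (7), the functionals $\int\bar D\,e^{ay+bw}$ and $\int\bar D\,e^{2ay+2bw}$ then have the same kernel, so they are proportional. Since $\bar D$ can be any smooth compactly supported function, $a=b=0$.

(iii) Suppose that the invariance concerns $W$. Fix $\alpha=\mu_1-\mu_2$ as in the definition of a swap, and let
$$
\mathcal X=\{\chi\in C_c^\infty(\mathbb R):\ \alpha\otimes\chi'(w)\,dw\in\mathcal N\}.
$$
This subspace is closed under composition with increasing diffeomorphisms. It has finite codimension, so it contains some $\chi_0\ne0$.

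Take any $\chi\in C_c^\infty(\mathbb R)$. After composing $\chi_0$ with an increasing affine map, we may assume that $\chi_0'\ne0$ on a compact interval $J$ whose interior contains the support of $\chi$. For small $\varepsilon$, define $\vartheta=(\chi_0|_J)^{-1}\circ(\chi_0+\varepsilon\chi)$ on $J$, and let $\vartheta$ be the identity elsewhere. This is an increasing diffeomorphism, and $\chi_0\circ\vartheta=\chi_0+\varepsilon\chi$. Hence $\chi\in\mathcal X$.

Mollifying $\nu_1-\nu_2$ and using Lemma 1(b) shows that every swap is invisible. By Lemma 1(c), $M$ is marginal. A rank-based marginal index is constant, because every copula is itself a law with uniform margins. ∎

**Proof of Theorem 3.** Total indifference is subgroup consistent. So is each lexicographic rule, because the first disagreement between $\pi$ and $\sigma$ involves only families in $A$.

Conversely, let $\succeq$ be subgroup consistent. We write permutations in one-line notation. If $12\sim21$, every transposition leaves a population in its indifference class, and $\succeq$ is total indifference. Otherwise, reversing $\succeq$ if necessary, assume that $12\succ21$. Exchanging the children of two concordant families then strictly lowers any population.

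*Step 1: three families.* Suppose that $132\sim213$. Applying this on positions $\{1,2,4\}$ and then on $\{1,2,3\}$ gives $1432\sim2134\sim1324$. But $1324\succ1342\succ1432$, a contradiction.

Similarly, $231\sim312$ would give $4123\sim3421\sim4231$, whereas $4123\succ4213\succ4231$. Both comparisons are therefore strict.

Exchanging the two generations interchanges $231$ and $312$, and fixes $132$ and $213$. Reversing the ranks in both generations interchanges both pairs. These operations preserve subgroup consistency, the relation $12\succ21$, and the set of lexicographic rules. We may therefore assume that
$$
123\succ132\succ213\succ231\succ312\succ321 .
$$
Consequently, *a rearrangement of at most three families that raises the child of the poorest parent among them strictly lowers the population.*

*Step 2: any number of families.* We show that $\pi\succ\sigma$ whenever $\pi$ has the smaller entry at the first disagreement. After deleting the common initial families, we have $\pi(1)=a<b=\sigma(1)$. We allow real positions and values, and compare arrangements through their ranks.

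Imagine a buffer that initially holds $a$, while positions $2,\dots,n$ hold the entries of $\pi$. Transpositions through one fixed slot generate the symmetric group. Hence there is a sequence of exchanges between the buffer and positions $q_1,\dots,q_{N-1}\in\{2,\dots,n\}$ that puts the entries of $\sigma$ in place and leaves $b$ in the buffer. Let $x_1=a,x_2,\dots,x_N=b$ be the successive contents of the buffer.

Add $N$ auxiliary families with values $c_1<\dots<c_N$ in $(a,a+1)$, at distinct noninteger positions $z_1,\dots,z_N>1$. For $j<N$, choose $z_j>q_j$ if $x_j>c_j$, and $z_j<q_j$ otherwise. Starting from $\pi$ with these families added, make the following moves.

1. Exchange the values at positions $1$ and $z_1$.
2. For $j=1,\dots,N-1$ in turn, make two moves. First, change the values at positions $(1,q_j,z_{j+1})$ from $(c_j,x_{j+1},c_{j+1})$ to $(c_{j+1},c_j,x_{j+1})$. Second, exchange the value $c_j$ at $q_j$ with the value $x_j$ at $z_j$.
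3. Exchange the value $c_N$ at position $1$ with the value $b$ at $z_N$.

Each move that involves position $1$ raises its value and affects at most three families. Each remaining move exchanges a concordant pair, by the choice of $z_j$. Thus every move strictly lowers the population.

The final arrangement is $\sigma$, with every auxiliary family restored. Subgroup consistency gives $\pi\succ\sigma$. ∎

**Proof of Theorem 4.** (i) By Lemma 1(c), some swap $D=(\mu_1-\mu_2)\otimes(\nu_1-\nu_2)$ is not invisible. Choose $H$ and $t>0$ with $H,H+tD\in\mathcal H$ and
$$\gamma=|M(H+tD)-M(H)|>0 .$$
By continuity, we may mix both laws with a small multiple of $\sum_{a,b}\mu_a\otimes\nu_b$. After renaming $H$, $t$ and $\gamma$, there is then $\eta\in(0,1)$ such that
$$
H+sD\ge\eta\sum_{a,b=1}^2\mu_a\otimes\nu_b\qquad(0\le s\le t). \tag{8}
$$
All these choices depend only on $M$.

Let $S(C)=S(C')$ and $C'(u_0,v_0)-C(u_0,v_0)=\delta>0$. Let $c_{ab}$ be the masses that $C$ gives to the four quadrants determined by $(u_0,v_0)$, and put $Q=\sum_{a,b}c_{ab}\,\mu_a\otimes\nu_b$. The same construction for $C'$ gives $Q+\delta D$.

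Cut each of the four intervals of the swap into $n$ equal pieces, with uniform laws $\mu_a^i$ and $\nu_b^j$. Form $n^2$ groups of equal size, where group $(i,j)$ has margins
$$
u_0\mu_1^i+(1-u_0)\mu_2^i\qquad\text{and}\qquad v_0\nu_1^j+(1-v_0)\nu_2^j .
$$
Give all the groups the copula $C$, or all the copula $C'$, and call the pooled laws $Q_n$ and $Q_n'$. These populations are $S$-matched, because $S$ is rank-based. On every product of pieces, $Q_n$ has the same mass as $Q$, and $Q_n'$ has the same mass as $Q+\delta D$. Hence $Q_n\to Q$ and $Q_n'\to Q+\delta D$.

For $0<p\le\eta$ and $0\le s\le t$, inequality (8) gives $H+sD=pQ+(1-p)J$ with $J\in\mathcal H$. Add $J$ to both populations as one more group, of share $1-p$, and let $n\to\infty$. We obtain
$$
|M(H+(s+p\delta)D)-M(H+sD)|\le2e_M(S).
$$
We can therefore pass from $s=0$ to $s=t$ in $\lceil t/(\eta\delta)\rceil$ equal steps. Since $\delta\le1$, this gives
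$$
\gamma\le2e_M(S)\,(1+t/\eta)/\delta .
$$
Taking the supremum over $\delta$ proves (i), with $c_M=\gamma/\{2(1+t/\eta)\}$.

(ii) Matched populations have the same pooled margins, and they satisfy
$$\|H-H'\|_\infty\le\sum_gp_g\|C_g-C_g'\|_\infty\le\Delta(S).$$

(iii) Let $S(C)=S(C')$, and let $\delta=\|C-C'\|_\infty>0$ be attained at $(u_0,v_0)$. Give the first group share $1/8$ and law $C$ or $C'$. Let the second group be uniform on a small square centered at $(u_0,v_0)$.

As the square shrinks, $F_Y\otimes F_W$ converges to a law with mass $49/64$ at $(u_0,v_0)$. By (1), the absolute difference of the two slopes tends to a limit of at least
$$
12\cdot\tfrac18\cdot\big(\tfrac{49}{64}-\tfrac{15}{64}\big)\delta\ge\tfrac34\delta .\qquad∎
$$

**Proof of Theorem 5.** Divide the unit square into $m^2$ equal cells, and let $P_{ij}$ be the uniform law on cell $(i,j)$. Let $B_{ij}$ be the signed measure with density $m^2$ on the two diagonal quarters of that cell and $-m^2$ on the other two. Then $B_{ij}$ has zero margins and $|B_{ij}|=P_{ij}$. Its distribution function equals $1/4$ at the center of the cell and vanishes outside the cell.

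*(i) Lower bound.* Take $m=\lceil\sqrt{2k}\,\rceil\le2\sqrt k$. The matrices $x\in\mathbb R^{m\times m}$ for which all $k$ moments of $\sum x_{ij}B_{ij}$ vanish form a subspace of dimension at least $m^2/2$. The orthogonal projection onto this subspace has trace at least $m^2/2$, so one of its diagonal entries is some $\theta\ge1/2$. The corresponding column of the projection is a matrix $x$ in the subspace, with one entry equal to $\theta$ and with $\sum x_{ij}^2=\theta$.

Put $y=x/(m\sqrt{m\theta})$. By Cauchy–Schwarz, every row sum and column sum of $(|y_{ij}|)$ is at most $1/m$. Hence there is a matrix with entries $\pi_{ij}\ge|y_{ij}|$ whose row and column sums all equal $1/m$. To obtain it, add the product of the row and column deficits divided by the total deficit, if that total is positive.

The measures
$$
C_\pm=\sum_{i,j}(\pi_{ij}P_{ij}\pm y_{ij}B_{ij})
$$
are copulas with the same summary. They satisfy
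$$
\|C_+-C_-\|_\infty\ge\tfrac12\max_{i,j}|y_{ij}|\ge\frac{m^{-3/2}}{2\sqrt2}\ge\tfrac18k^{-3/4}.
$$

*(i) Upper bound.* Algorithm 1 reports at most $2b$ numbers per strip. The total is therefore at most
$$
\sum_{i,j\ge0}2^t\cdot2b=2\cdot4^N\sum_{i,j\ge0}2^{-s/4}\le270\cdot4^N .
$$

Levels with $b\ge n$ are recovered exactly. At every other level, we claim that
$$
\|\hat x-x\|_\infty\le3(1+s)\,b^{-1/2}\|x\|_1 . \tag{9}
$$
If $b<6$, then $\hat x=0$ and (9) is immediate.

If $6\le b<n$, then $n/b=2^{(i-N)+(j-N)+s/4}\le2^{5s/4}$ and $q>b/2$. Hence
$$
r-1\le1+\log_2(n/q)\le2+\tfrac54s,\qquad\frac{r-1}{\sqrt q}\le3(1+s)\,b^{-1/2}.
$$
When $r<q$, the matrix $A^*A$ has unit diagonal, and by Weil's bound its other entries have modulus at most $(r-1)/\sqrt q$. This gives (9). When $r\ge q$, we have $(r-1)/\sqrt q\ge1$, so $\hat x=0$ again satisfies (9).

Next, put $\alpha=t-N$ and $\beta=\min(i,j)-N$, so that $\beta\le\alpha$ and $s=|\alpha|+|\beta|$. The condition $b<n$ reads $\alpha+\beta>-s/4$, and it forces $\alpha>0$. If $\beta\ge0$, then $\alpha\ge s/2$. If $\beta<0$, then $2\alpha-s>-s/4$. In both cases $\alpha\ge3s/8$. Therefore
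$$
2^{-t}b^{-1/2}=2^{-3N/2-\alpha/2+s/8}\le2^{-3N/2-s/16}.
$$
The tent products at one level have disjoint interiors of support and height one. Combining (3), (4) and (9) gives
$$
\|\hat C-C\|_\infty\le\tfrac34\,2^{-3N/2}\sum_{i,j\ge0}(1+s)2^{-s/16}\le K_0\,2^{-3N/2},
$$
where $K_0$ is an absolute constant.

For $k\ge270$, take the largest $N$ with $270\cdot4^N\le k$. For smaller $k$, report nothing and take $\hat C=\Pi$. In both cases, $\|\hat C-C\|_\infty\le\frac12Kk^{-3/4}$ for a suitable $K$. Copulas with the same summary have the same $\hat C$, so $\Delta(S)\le Kk^{-3/4}$. The bound on $|\hat\rho-\rho|$ follows from (2).

*(ii)* Some cell of the transition matrix contains a square $I\times J$ of side $1/m$. Put mass $1/m$ uniformly on its diagonal, or on its antidiagonal, and spread the remaining mass uniformly over $I^c\times J^c$. The two resulting copulas have the same transition matrix. They differ by $1/(2m)$ at the center of the square.

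With equal bins, two copulas with the same transition matrix agree at the grid points. Copulas are $1$-Lipschitz in each argument, so they differ by at most $2/m$.

*(iii) Lower bound.* Take $m=k+1$. For $x\in\mathbb R^m$ with $\|x\|_\infty=1$, the measure
$$
C_x=m^{-1}\sum_i(P_{ii}+x_iB_{ii})
$$
is a copula. By Borsuk–Ulam, $S(C_x)=S(C_{-x})$ for some such $x$. These two copulas are at distance $1/(2m)$.

*(iii) Upper bound.* Let $N$ be the largest integer with $N^42^N\le k$, and put $\lambda=2^{-N}/N^2$. At the levels $i,j<N$, replace each coefficient $d$ in (3) by $\operatorname{sgn}(d)(|d|-\lambda)_+$. The absolute coefficients at one level sum to at most $1/4$. Hence at most $N^2/(4\lambda)\le k/4$ coefficients remain nonzero.

Let $S$ be the product of the resulting vector with a $k$-row Vandermonde matrix with distinct nodes. This is a continuous rank-based summary. Any set of at most $k$ columns of the matrix is linearly independent, so $S$ determines the thresholded vector.

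Copulas with the same summary thus have coefficients within $2\lambda$ of each other at these $N^2$ levels. Their bilinear interpolants differ by at most $2\cdot2^{-N}$, and each copula is within $2\cdot2^{-N}$ of its interpolant. Hence
$$\Delta(S)\le6\cdot2^{-N}\le K(\log k)^4/k .$$

The last assertion of the theorem follows from part (i) and Theorem 4. ∎
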